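# Online Learning of Expanding Graphs with Regret Governed by the Average Signal Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tracking of a Gaussian graphical model whose node set grows, using $O(N^3)$ operations per signal on a graph with $N$ nodes. Rey, Das and Isufi bound the dynamic cumulative regret of a projected proximal gradient method by the path length of the offline solutions times a factor of order $\chi^2$, where $\chi$ is the condition number allowed for the precision matrix. Known acceleration techniques lower this factor to $\chi$. We give a randomized algorithm whose factor is of order $\kappa\log^2(N\kappa)$, where $\kappa\le\chi$ involves the average eigenvalue of the covariance in place of the largest one. On expander graphs, the factor drops from $N^2$, or $N$ with acceleration, to $\log^2N$. These comparisons concern inactive spectral constraints. When the constraints are active, we show that the earlier bound can fail, whereas ours holds with one additional term.

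## I. Introduction

Many networks must be inferred from signals that arrive one at a time, and many acquire nodes while they are being observed. A delay-sensitive estimator cannot solve a new likelihood problem for every signal. It spends a fixed budget per time instant, and is judged by its accumulated distance to the offline solutions, called the dynamic cumulative regret.

Rey, Das and Isufi [1] formulated this problem for expanding graphs. In their Gaussian model, the precision matrix is $S+\epsilon I$, where the graph-shift operator (GSO) $S$ has eigenvalues in $[0,\sqrt\sigma]$. Building on [2], they bound the regret by $K_1+K_2P_T$, where $P_T$ is the path length of the offline solutions and $K_2\ge\sigma/\epsilon^2$. Thus $K_2$ is quadratic in
$$\chi=b/\epsilon,\qquad b=\sqrt\sigma+\epsilon .$$
The rates of the gradient solvers in [4], [5] have the same quadratic dependence. The long-step accelerated method of Madden, Becker and Dall'Anese [3] leads to $K_2=O(\chi)$, the best factor we know of at this cost.

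However, $\chi$ tends to grow with the network. One mode shared by all nodes, such as a market factor or the constant eigenvector of a Laplacian, can produce a covariance eigenvalue of order $N$ while every node has bounded variance. For quadratic losses, coordinate methods depend on the average eigenvalue rather than the largest [6], [7]. That advantage does not transfer directly to the log-determinant: changing one entry requires an $O(N^2)$ update of the inverse, so a pass over the entries costs $O(N^4)$.

We obtain a dependence on the average eigenvalue at cubic cost, from any starting point and for changes of any size. Section II collects the necessary background, and our contributions are as follows.

- In Section III we show that the method of [1] needs the factor $\chi^2$, and that active constraints can make its regret linear with zero path length.
- In Section IV we design a primal-dual method with global linear convergence at a rate set by $\kappa=\nu b$. Here $\nu$ bounds the average signal power plus the sparsity weight.
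- In Section V we prove a regret bound with $K_2=O(\kappa\log^2(N\kappa))$, which stays bounded as $\epsilon\to0$. Explicit additional terms cover active constraints and the temporal penalty.

Section VI concludes, and the appendices contain the proofs.

## II. Fundamentals of Gaussian graph learning

Matrices are symmetric unless stated otherwise. We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_{\rm off}$ for the Frobenius norm of the off-diagonal part. The map $\Pi_{[l,u]}$ clips eigenvalues to $[l,u]$, and is the Frobenius projection onto $\{lI\preceq A\preceq uI\}$. Matrices of different sizes are compared after zero-padding. We count real arithmetic operations and charge $O(N^3)$ for an eigendecomposition.

Given a covariance estimate $\hat C$, the graphical lasso [10] is
$$\min_{\Theta\succ0}\ \operatorname{tr}(\Theta\hat C)-\log\det\Theta+\lambda\|\Theta\|_1. \tag{1}$$

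**The log-determinant divergence.** For $A,B\succ0$, let
$$D(A,B)=\operatorname{tr}(AB^{-1})-\log\det(AB^{-1})-N$$
be the Bregman divergence of $-\log\det$. Also let $\mathcal L_Z(X)=\langle Z,X\rangle-\log\det X$. We use four standard facts.

- **(D1)** $D(A,B)$ is convex in $A$ and equals $D(B^{-1},A^{-1})$.
- **(D2)** On $\{lI\preceq A\preceq uI\}$, the function $-\log\det$ is $u^{-2}$-strongly convex and $l^{-2}$-smooth. There, $\|A-B\|^2/(2u^2)\le D(A,B)\le\|A-B\|^2/(2l^2)$.
- **(D3)** $D(E+cA,E+cB)\le D(A,B)$ for $E\succeq0$ and $c>0$.
- **(D4)** If $P=(\Pi_{[l,u]}Z)^{-1}$ and $I/u\preceq X\preceq I/l$, then $\mathcal L_Z(X)\ge\mathcal L_Z(P)+D(X,P)$.

Facts (D2) and (D3) follow by integrating the Hessian form $\operatorname{tr}(A^{-1}\Delta A^{-1}\Delta)$, which decreases as $A$ increases in the semidefinite order. In (D4), the two sides differ by $\langle Z-P^{-1},X-P\rangle$, which is termwise nonnegative in an eigenbasis of $Z$.

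## III. Tracking expanding graphs

At time $t$, the graph has node set $\mathcal V_t$ of size $N_t$, and the learner holds a covariance estimate $\hat C_t$. Following [1], define $\mathcal S_N=\{S:0\preceq S\preceq\sqrt\sigma I\}$ and
$$F_t(S)=\operatorname{tr}(S\hat C_t)-\log\det(S+\epsilon I)+\lambda\|S\|_1,$$
$$S_t^*=\operatorname*{argmin}_{S\in\mathcal S_{N_t}}\ F_t(S)+\alpha\, d\big([S]_{\mathcal V_{t-1}},S_{t-1}^*\big). \tag{2}$$
Here $[S]_{\mathcal V_{t-1}}$ is the block of previously present nodes, and the last term is absent at $t=1$. The path length is $P_T=\sum_{t=2}^T\|S_t^*-S_{t-1}^*\|$.

**Problem 1.** *Using $O(N_t^3)$ operations at time $t$, produce estimates $\hat S_t\in\mathcal S_{N_t}$ with small regret $\sum_{t=1}^T\|\hat S_t-S_t^*\|$, under the following assumptions.*

**(AS1)** *The node sets are nested and $2\le N_t\le\bar N$ for a known $\bar N$. The matrices $\hat C_t$ have nonnegative diagonals and do not depend on the learner's random choices.*

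**(AS2)** *The function $d(\cdot,S')$ is convex, is minimized at $S'$, and has an $L_d$-Lipschitz gradient.*

The masked covariance update of [1] satisfies (AS1). We do not require $\hat C_t\succeq0$, which that update does not guarantee.

Let $S_t^\circ$ minimize $F_t$ over $\mathcal S_{N_t}$, so that $S_t^\circ=S_t^*$ when $\alpha=0$. Fix a parameter $\nu\ge1/b$ and set $\kappa=\nu b$. We call the instant $t$ *regular* if both of the following hold.

- **(R1)** The spectral constraints are inactive, meaning that $S_t^\circ+\epsilon I$ solves (1) for $\hat C_t$.
- **(R2)** $\operatorname{tr}(\hat C_t)/N_t+\lambda\le\nu$.

Let $A_T$ be the number of instants $t\le T$ that are not regular. The learner need not know which ones they are.

Under (R1), the optimality conditions of (1) show that the left side of (R2) is the average eigenvalue of $(S_t^\circ+\epsilon I)^{-1}$. This is at most $1/\epsilon$, so one never needs $\kappa>\chi$.

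**Two limitations of the projected proximal gradient step.** Let $f_t$ be the smooth part of $F_t$, and let $T_{\eta\lambda}$ denote soft-thresholding. For $\alpha=0$, the update of [1] is
$$S\mapsto(1-h)S+h\,\Pi_{[0,\sqrt\sigma]}\big(T_{\eta\lambda}(S-\eta\nabla f_t(S))\big), \tag{3}$$
with $0<\eta\le\epsilon^2$ and $0<h\le1$.

First, a better analysis of (3) cannot remove the factor $\chi^2$. Take $\chi\ge2$, $\lambda<1/b$ and $\hat C_t=(1/b-\lambda)I$. Then $S_t^*=(b-\epsilon)I$, and all instants are regular with $\kappa=1$. Started at $(b/2-\epsilon)I$, the iterates are multiples of $I$ whose coefficient increases by at most $\epsilon^2/b$ per step. Hence at least half of the initial error remains for $\chi^2/4$ steps. A jump of the minimizer has the same effect.

Second, Theorem 1 of [1] needs a hypothesis such as (R1), because thresholding followed by projection is not the proximal map of the constrained penalty. Take the constant signal $(1,1)^\top$, so that $\hat C_t=\mathbf 1\mathbf 1^\top$, and let $\epsilon=1$, $\lambda=1/2$, $\sigma\ge1$. Then $J=\nabla f_t(0)$ has zero diagonal and unit off-diagonal entries. For $S\succeq0$,
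$$F_t(S)-F_t(0)\ge\langle J,S\rangle+\tfrac12\|S\|_1\ge\tfrac12\operatorname{tr}S-|S_{12}|\ge0 .$$
Thus $S_t^*=0$ and $P_T=0$. Yet (3) sends $0$ to $h\Pi_{[0,\sqrt\sigma]}(-\eta J/2)\ne0$. Since (3) is continuous, one of any two consecutive iterates has norm bounded away from zero, and the regret is linear in $T$.

## IV. Online primal-dual learning of expanding graphs

Our algorithm periodically freezes the covariance and refines its estimate on that snapshot. We describe the snapshot solver, its inner routine, and the online schedule in turn.

### A. Snapshot solver

Fix a snapshot $\hat C$ of size $N$, and change variables to $X=\nu(S+\epsilon I)$. Define
$$\mathcal B=\big\{Z:\ Z_{jj}=(\hat C_{jj}+\lambda)/\nu,\ \ |Z_{ij}-\hat C_{ij}/\nu|\le\lambda/\nu\ \ (i\ne j)\big\},$$
and let $\psi(X)=\max_{Z\in\mathcal B}\langle Z,X\rangle$. Up to a constant, the objective becomes $\psi(X)-\log\det X$. Moreover, $\psi(X)=\sum_j\psi_j(Xe_j)$, where $\psi_j$ is the support function of the box in which column $j$ of $Z$ ranges.

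The solver keeps a precision estimate $X_k$ and an estimate $V_k$ of the inverse of the covariance *shifted by the identity*. They satisfy
$$I/N\preceq X_k\preceq\kappa I,\qquad I/(N+1)\preceq V_k\preceq I. \tag{4}$$
The shifted covariance has smallest eigenvalue at least $1$ and average eigenvalue at most $2$, which makes coordinate updates of $V_k$ efficient.

Given a warm start $R\in\mathcal S_N$, set $X_0=\Pi_{[1/N,\kappa]}(\nu(R+\epsilon I))$ and $V_0=(X_0^{-1}+I)^{-1}$. Let $\theta=1/(\kappa+1)$ and
$$\mathcal P_k(Z)=\Big(\Pi_{[1/\kappa,N]}\big((1-\theta)X_k^{-1}+\theta Z\big)\Big)^{-1}.$$
Iteration $k$ has three steps.

**Step 1.** Set $Z_k=V_k^{-1}-I$ and predict $\hat X=\mathcal P_k(Z_k)$.

**Step 2.** With $Q=V_k-\frac\theta2\hat X$, define for $Y\succ0$
$$G(Y)=\psi(Y-Q)+g(Y),\qquad g(Y)=\operatorname{tr}Y-\log\det Y+\tfrac12\|Y-V_k\|_{\rm off}^2. \tag{5}$$
Apply the routine of Section IV-B to $G$. It returns a matrix $V'$ and a dual point $Z\in\mathcal B$.

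**Step 3.** Update
$$X_{k+1}=\mathcal P_k(Z),\qquad V_{k+1}=\frac{4V'+\theta(\hat X^{-1}+I)^{-1}}{4+\theta}.$$

After $\bar k=\lceil18(\kappa+1)\log(4N\kappa)\rceil$ iterations, the solver returns $\Pi_{[0,\sqrt\sigma]}(X_{\bar k}/\nu-\epsilon I)$.

The predictor-corrector pattern is that of mirror-prox [12], used for acceleration in [13]. Correcting with a dual point from an inexact solve follows [14]. Shifted barriers go back to [15], and a shifted log-determinant kernel is used for semidefinite programming in [16].

### B. Column routine

Like the primal graphical lasso solvers in [11], the routine changes one row and column at a time while maintaining $\Sigma=Y^{-1}$. Let $a_j=1+(\hat C_{jj}+\lambda)/\nu$. At the current $Y$, write $y_j=(Y-Q)e_j$ and $g_j=\nabla g(Y)e_j$. The model of column $j$ is
$$M_j(\delta)=\psi_j(y_j+\delta)-\psi_j(y_j)+g_j^\top\delta+2a_j\|\delta\|_{(j)}^2, \tag{6}$$
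where $\delta\in\mathbb R^N$ and $\|\delta\|_{(j)}^2=\delta^\top\Sigma\delta+\sum_{i\ne j}\delta_i^2$.

The model is quadratic in $\delta_j$, and we always minimize over this entry exactly. What remains is a lasso problem $\bar M_j(u)$ in $u=(\delta_i)_{i\neq j}$. Its quadratic part is $2a_ju^\top Hu$, where $H$ is the identity plus the Schur complement of $\Sigma_{jj}$ in $\Sigma$. We use two elementary operations.

- A *coordinate step* draws $i$ with probability $H_{ii}/\operatorname{tr}H$ and minimizes $\bar M_j$ over $u_i$. Each run of such steps starts at $u=0$.
- A *repair* picks an index with $\Sigma_{ii}>2a_i$ and adds $1/a_i-1/\Sigma_{ii}$ to $Y_{ii}$.

Set $n=\lceil128N\log(32N^2/\theta)\rceil$ and $\zeta=128N/(128N-1)$.

**Initialization.** Compute by soft-thresholding
$$Y=\operatorname*{argmin}_{U}\ \psi(U-Q)-\langle Z_k,U\rangle+3(N+1)^2\|U-V_k\|^2. \tag{7}$$
If $Y\succeq I/(2N+2)$ fails, the whole solver stops and returns $R$. Otherwise, repair until no index qualifies, and call the result $Y_0$.

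**Column updates.** For $i=0,\dots,n-1$, start from $Y=Y_i$ and draw $j$ with probability proportional to $a_j$. Obtain $\delta$ from $5N$ coordinate steps, and form
$$Y^+=Y+e_j\delta^\top+\delta e_j^\top+2(\delta^\top\Sigma\delta)\,e_je_j^\top. \tag{8}$$
Repair until no index qualifies, and call the result $Y_{i+1}$.

**Output.** Independently draw $s\in\{0,\dots,n-1\}$ with probability proportional to $\zeta^s$. At $Y_s$, for every $j$, run $\lceil5N\log(5N)\rceil$ coordinate steps and then one proximal gradient step on $\bar M_j$ with step size $1/(20Na_j)$. Let $z_j$ be the subgradient of $\psi_j$ in the optimality condition of that step, with its fixed $j$th entry. Return the symmetric part $Z$ of $[z_1,\dots,z_N]$, together with
$$V'=\tfrac12\big(\Pi_{[1/(N+1),1]}Y_s+\Pi_{[1/(N+1),1]}Y_n\big).$$
With this choice of $V'$, Step 3 preserves (4).

### C. Online algorithm

To cover irregular snapshots, we also run the fast dual proximal gradient method of Beck and Teboulle [19]. Its guarantee is as follows. Consider the sum of a closed $\mu$-strongly convex function and a finite convex function, with dual solution $y^*$. After $m$ iterations from the dual point $0$, the primal iterate is within $2\|y^*\|/(\mu(m+1))$ of the minimizer.

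We apply this result to $f_t$ restricted to $\mathcal S_N$ and to $\lambda\|\cdot\|_1$. Here $\mu=b^{-2}$ and $\|y^*\|\le\lambda N$, and each iteration takes one eigendecomposition. We obtain $\bar S\in\mathcal S_N$ with
$$\|\bar S-S_t^\circ\|\le\varrho:=2\lambda\bar Nb^2/m. \tag{9}$$

The schedule below uses the long steps of [3], with a random offset.

> **Algorithm 1.** *Input:* $\nu$, a window length $m$, and $R_0\in\mathcal S_{N_1}$.
>
> Draw $\tau_1$ uniformly from $\{1,\dots,m\}$ and let $\tau_{i+1}=\tau_i+m$. Output $\hat S_t=R_0$ for $t<\tau_1$. During each window $\tau_i\le t<\tau_{i+1}$:
>
> 1. Keep updating $\hat C_t$, and output $\hat S_t=R_{i-1}$.
> 2. Run the snapshot solver on $\hat C_{\tau_i}$ from $R_{i-1}$, and compute $\bar S$ for the same snapshot. Spread this work evenly over the window.
> 3. Let $R_i$ be the projection of the solver's output onto the ball of radius $\varrho$ around $\bar S$.

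The matrix $R_i$ is feasible because it lies on a segment between two feasible matrices. Zero-padding also preserves feasibility.

**Computational complexity.** A coordinate step costs $O(N)$. Forming $H$, or updating $\Sigma$ after (8) or a repair, costs $O(N^2)$. Appendix C shows that each call of the routine makes $O(n)$ repairs. A solver iteration therefore costs $O(N^3\log(N\kappa))$, and the solver costs $O(\kappa N^3\log^2(N\kappa))$. Consequently, if
$$m\ge m_0:=\lceil\kappa\log^2(2\bar N\kappa)\rceil,$$
then Algorithm 1 uses $O(N_t^3)$ operations at every instant, with an absolute constant.

## V. Dynamic cumulative regret analysis

Our main result bounds the same regret as [1, Thm. 1], in terms of the same path length.

**Theorem 1.** *Assume (AS1) and (AS2), and let $m\ge m_0$. For every $T$, the estimates of Algorithm 1 satisfy*
$$\mathbb E\sum_{t=1}^T\|\hat S_t-S_t^*\|\le K_1+K_2P_T+K_3A_T, \tag{10}$$
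*where the expectation is over the algorithm's random choices and*
$$K_1=3m\|\hat S_1-S_1^*\|,\qquad K_2=3(m+\alpha L_db^2),\qquad K_3=\frac{8\lambda\bar Nb^2}{m}.$$
*In particular, if $\alpha=0$, all instants are regular and $m=m_0$, then*
$$\mathbb E\sum_{t=1}^T\|\hat S_t-S_t^*\|\le3\big\lceil\kappa\log^2(2\bar N\kappa)\big\rceil\big(\|\hat S_1-S_1^*\|+P_T\big). \tag{11}$$

Appendix A contains the proof. The parameter $\epsilon$ enters the constants only through $b=\sqrt\sigma+\epsilon$, so decreasing it never increases them. Under (R2), any solution of (1) is at least $I/(\bar N\nu)$. Hence, for $\epsilon\le1/(\bar N\nu)$, condition (R1) only asks that the graphical lasso estimate exist and have spectral norm at most $b$.

To see the size of the gain, take $\alpha=0$, $\epsilon=1/\bar N$ and $N_t\ge\bar N/2$. Let $S_t^*$ be Laplacians $L_t$ with bounded degrees and algebraic connectivity at least $c>0$, and take $\sigma=O(1)$. These are the regular solutions for $\hat C_t=(L_t+\epsilon I)^{-1}-\lambda\operatorname{sign}(L_t)$ with $\lambda\le1/b$. The average eigenvalue of $(L_t+\epsilon I)^{-1}$ is at most $2+1/c$. Thus $\kappa=O(1)$ while $\chi=\Theta(\bar N)$.

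| Method | Order of $K_2$ | On this example |
|---|---|---|
| Projected proximal gradient [1] | $\chi^2$ | $\bar N^2$ |
| Long-step acceleration [3] | $\chi$ | $\bar N$ |
| Algorithm 1 | $\kappa\log^2(\bar N\kappa)$ | $\log^2\bar N$ |

Fast matrix multiplication does not close this gap. At $N^{2.4}$ operations per gradient, $\chi$ gradients cost $N^{3.4}$ in the example, against $O(N^3\log^2N)$ for our solver.

The theorem is also informative when no instant is regular. Given a positive bound $\bar P\ge\|\hat S_1-S_1^*\|+P_T$, choose $m=\max\{m_0,\lceil b(\lambda\bar NT/\bar P)^{1/2}\rceil\}$. The expected regret is then
$$O\Big((m_0+\alpha L_db^2)\bar P+b\sqrt{\lambda\bar NT\bar P}\Big).$$
For fixed problem parameters, this is sublinear whenever $\bar P$ is. Section III shows that (3) lacks this property.

We close with a comparison to related guarantees. The second row of the table arises as follows. Extend $-\log$ outside $[\epsilon,b]$ by its second-order Taylor polynomials at the endpoints. The smooth loss becomes globally $\epsilon^{-2}$-smooth and $b^{-2}$-strongly convex, and the minimizer of a regular snapshot is unchanged. After $k$ iterations, FISTA [20] has objective gap at most $2\epsilon^{-2}/(k+1)^2$ times the squared initial distance. So $\lceil4\chi\rceil$ iterations halve that distance.

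Appendix A uses the solver only through this halving property. Selecting the cheaper solver in advance therefore gives (11) with a factor $O(\min\{\chi,m_0\})$, and the logarithms never cause a loss in order.

For general smooth strongly convex losses, the square root of the Hessian condition number, here $\chi$, is the optimal tracking factor of first-order methods [3, Thm. 4.1]. Algorithm 1 avoids that barrier by using the structure of the determinant. Newton-type graphical lasso methods [8], [9] have guarantees in terms of outer iterations, each requiring the solution of a subproblem in $O(N^2)$ variables. The self-concordant regret bounds of [21] require small drift in a local norm, and the recent accelerated tracking results of [22] concern objective gaps without strong convexity.

## VI. Conclusion

We showed that the cost of tracking an expanding Gaussian graphical model can be governed by the average signal power, with only logarithmic dependence on the number of nodes. The guarantee is in expectation, the constants in the operation count are large, and we have not evaluated the method numerically. We do not know whether the term $K_3A_T$ can be removed while retaining cubic cost and a comparable $K_2$.

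## Appendix A: Proof of Theorem 1

The proof rests on the following contraction, established in Appendix B.

**Lemma 1.** *If $t$ is regular, then for every $R\in\mathcal S_{N_t}$ the snapshot solver returns a matrix $R^+$ with $\mathbb E\|R^+-S_t^\circ\|\le\frac12\|R-S_t^\circ\|$.*

Let $p_t=\|S_t^*-S_{t-1}^*\|$, with $p_1=0$, and let $\beta=\alpha L_db^2$. The restriction of $F_t$ to $\mathcal S_{N_t}$ is $b^{-2}$-strongly convex. By (2) and (AS2), it has a subgradient of norm at most $\alpha L_dp_t$ at $S_t^*$. Therefore
$$\|S_t^*-S_t^\circ\|\le\beta p_t. \tag{12}$$

Condition on $\tau_1$, put $\tau_0=1$, and let $E_i=\mathbb E\|R_i-S_{\tau_i}^*\|$. Let $\iota_t$ equal $1$ if $t$ is irregular and $0$ otherwise. By (9), the ball in Algorithm 1 contains $S_{\tau_i}^\circ$. Projection onto it does not increase the distance to $S_{\tau_i}^\circ$, and leaves that distance at most $2\varrho$. Lemma 1 and (12) give
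$$E_i\le\tfrac12E_{i-1}+\tfrac12\sum_{\tau_{i-1}<t\le\tau_i}p_t+\tfrac32\beta p_{\tau_i}+2\varrho\iota_{\tau_i}.$$
Summing over the snapshots up to time $T$ and rearranging,
$$\sum_{i\ge0}E_i\le2E_0+P_T+\sum_{i\ge1}(3\beta p_{\tau_i}+4\varrho\iota_{\tau_i}). \tag{13}$$

At an instant $t$ of window $i$, the expected error is at most $E_{i-1}+\sum_{\tau_{i-1}<t'\le t}p_{t'}$, and $t-\tau_{i-1}<2m$. The same bound with $i=1$ covers the fewer than $m$ instants before $\tau_1$. Each $p_{t'}$ is counted at most $2m$ times, so the conditional expected regret is at most
$$mE_0+m\sum_{i\ge0}E_i+2mP_T .$$
Insert (13) and average over $\tau_1$. Each instant is a snapshot with probability $1/m$, so the result is $3mE_0+3(m+\beta)P_T+4\varrho A_T$. This is (10). ∎

## Appendix B: Proof of Lemma 1

Put $X^*=\nu(S_t^\circ+\epsilon I)$, $W^*=(X^*)^{-1}$ and $V^*=(W^*+I)^{-1}$. By (R1), $W^*\in\partial\psi(X^*)$, that is,
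$$W^*\in\mathcal B,\qquad\psi(X^*)=\langle W^*,X^*\rangle. \tag{14}$$
By (R2), we have $\operatorname{tr}W^*\le N$, $\sum_ja_j\le2N$ and $\lambda\le\nu$. In particular $I/\kappa\preceq W^*\preceq NI$, so $(X^*,V^*)$ satisfies (4).

Fix an iteration, condition on its starting point, and write
$$x_k=D(X^*,X_k),\qquad v_k=D(V_k,V^*),\qquad\hat x=D(\hat X,X^*).$$
There is a constant $G_*$ such that, for all $Y\succ0$,
$$\langle W^*,Y-Q\rangle+\operatorname{tr}Y-\log\det Y=G_*+D(Y,V^*). \tag{15}$$
The left side is at most $G(Y)$ because $W^*\in\mathcal B$. Finally, let $G_Z(U)=\langle Z,U-Q\rangle+g(U)$. Appendix C proves the following guarantee.

**Lemma 2.** *At a regular instant, the column routine does not stop early, and its output satisfies*
$$\mathbb E\,D(V',V^*)\le\mathbb E\min_{0\prec U\preceq2I}G_Z(U)-G_*+\frac\theta8(v_k+\hat x).$$

We bound the two updates separately and then add the bounds so that their cross terms cancel.

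**The precision update.** Up to a constant, the function $\mathcal L_{(1-\theta)X_k^{-1}+\theta Z}$ equals $(1-\theta)D(\cdot,X_k)+\theta\mathcal L_Z$. Applying (D4) to Steps 1 and 3 gives
$$\theta\mathcal L_{Z_k}(\hat X)+D(X_{k+1},\hat X)\le\theta\mathcal L_{Z_k}(X_{k+1})+(1-\theta)D(X_{k+1},X_k),$$
$$\theta\mathcal L_Z(X_{k+1})+(1-\theta)D(X_{k+1},X_k)+x_{k+1}\le\theta\mathcal L_Z(X^*)+(1-\theta)x_k .$$
In the first line we dropped $(1-\theta)D(\hat X,X_k)\ge0$. Since $Z\in\mathcal B$, (14) gives $\mathcal L_Z(X^*)\le\mathcal L_{W^*}(X^*)=\mathcal L_{W^*}(\hat X)-\hat x$. Adding the two lines, we get
$$x_{k+1}\le(1-\theta)x_k-\theta\hat x-\theta\Gamma-D(X_{k+1},\hat X), \tag{16}$$
where $\Gamma=\langle Z_k-W^*,\hat X\rangle+\langle Z-Z_k,X_{k+1}\rangle$.

**The shifted update.** By (4), the matrix clipped in Step 1 is at most $NI$, so clipping can only increase it. Since $(1-\theta)/\kappa=\theta$,
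$$\hat X^{-1}\succeq(1-\theta)X_k^{-1}+\theta Z_k\succeq\theta(I+Z_k)=\theta V_k^{-1}.$$
Thus $E=V_k-\theta\hat X\succeq0$. Let $\bar X=(\hat X+X_{k+1})/2$ and choose
$$U=E+\theta\bar X=Q+\tfrac\theta2X_{k+1}=V_k+\tfrac\theta2(X_{k+1}-\hat X).$$
Then $0\prec U\preceq2I$. By (D3) and the strong convexity in (D2),
$$D(U,V_k)\le D(\bar X,\hat X)\le\tfrac12D(X_{k+1},\hat X)-\frac{\|X_{k+1}-\hat X\|^2}{8\kappa^2}.$$
Because $\theta\le1/\kappa$, it follows that
$$D(U,V_k)+\tfrac12\|U-V_k\|^2\le\tfrac12D(X_{k+1},\hat X). \tag{17}$$
Now expand $g$ around $V_k$, where $\nabla g(V_k)=-Z_k$. Using (15) at $Y=V_k$ and then (17),
$$\begin{aligned}G_Z(U)-G_*&=v_k+\tfrac\theta2\Gamma+D(U,V_k)+\tfrac12\|U-V_k\|_{\rm off}^2\\&\le v_k+\tfrac\theta2\Gamma+\tfrac12D(X_{k+1},\hat X).\end{aligned} \tag{18}$$

**Proving the contraction.** Add (16) to twice (18) and apply Lemma 2. This yields
$$\mathbb E\big[x_{k+1}+2D(V',V^*)\big]\le(1-\theta)x_k+(2+\tfrac\theta4)v_k-\tfrac{3\theta}4\hat x .$$
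By (D1) and (D3), every $X\succ0$ satisfies
$$D\big((X^{-1}+I)^{-1},V^*\big)=D(W^*+I,X^{-1}+I)\le D(X,X^*). \tag{19}$$
Convexity applied to Step 3 therefore gives $(2+\frac\theta2)v_{k+1}\le2D(V',V^*)+\frac\theta2\hat x$. With $\Phi_k=x_k+(2+\frac\theta2)v_k$ and $\theta\le1/2$, we conclude that
$$\mathbb E\,\Phi_{k+1}\le(1-\theta)x_k+(2+\tfrac\theta4)v_k\le(1-\tfrac\theta9)\Phi_k .$$

By (19) and (D2), $\Phi_0\le2N^2\|X_0-X^*\|^2$ and $\Phi_k\ge\|X_k-X^*\|^2/(2\kappa^2)$. Hence
$$\mathbb E\|X_{\bar k}-X^*\|^2\le4N^2\kappa^2e^{-\bar k\theta/9}\|X_0-X^*\|^2\le\tfrac14\|X_0-X^*\|^2 .$$
The initial and final projections do not increase the distance to the solution, and Jensen's inequality finishes the proof. ∎

## Appendix C: Proof of Lemma 2

We show that the expected progress of a column update bounds a primal-dual gap. This general device is familiar from dual coordinate ascent [18]. For an iterate $Y$, define
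$$r_j=-\min_\delta M_j(\delta)\ge0,\qquad r(Y)=\sum_ja_jr_j .$$

**Repairs and positive definiteness.** Consider a repair with $x=\Sigma_{ii}/a_i>2$. It changes $G$ by $1-1/x-\log x\le0$, decreases $\Sigma$ in the semidefinite order, and sets $\Sigma_{ii}=a_i$.

For (8) with $\delta\ne0$, put $q=\delta^\top\Sigma\delta$. Completing the square gives $Y^+\succeq Y-\delta\delta^\top/(2q)\succ0$. Consequently, $(Y^+)^{-1}\preceq\Sigma+\Sigma\delta\delta^\top\Sigma/q$.

To count the repairs, let $\Lambda=\operatorname{diag}(a)+\Sigma$. Since $\Lambda\succeq\Sigma$, the determinant lemma shows that (8) at most doubles $\det\Lambda$. A repair decreases $\Lambda$ and multiplies $\Lambda_{ii}$ by at most $2/3$. It therefore multiplies $\det\Lambda$ by at most $2/3$. The ratio $\det\Lambda/\prod_ja_j$ is always at least $1$, and is at most $(2N+3)^N$ once the test after (7) has passed. Hence there are $O(n+N\log N)=O(n)$ repairs. This count does not use regularity.

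**The starting point.** The solution of (7) is $Y=V_k+(Z_k-Z')/(6(N+1)^2)$ for some $Z'\in\mathcal B$. Moreover,
$$\|Z_k-Z'\|_2\le\|Z_k-W^*\|_2+\|W^*-Z'\|_2\le N+2N .$$
So the segment from $V_k$ to $Y$ stays above $I/(2N+2)$, and the routine does not stop. On this segment, $g$ is smooth with constant $4(N+1)^2+1\le6(N+1)^2$.

Compare the objective of (7) at $Y$ and at $V_k+\Delta$, where $\Delta=\frac\theta2(X^*-\hat X)$. Since $V_k+\Delta-Q=\frac\theta2X^*$, the descent lemma, (14) and (15) give
$$G(Y_0)-G_*\le v_k+\langle W^*-Z_k,\Delta\rangle+3(N+1)^2\|\Delta\|^2 .$$
By (D1) and (D2), $\|W^*-Z_k\|^2\le2(N+1)^2v_k$ and $\|\Delta\|^2\le\hat x/2$. Young's inequality and $N\ge2$ then yield
$$G(Y_0)-G_*\le2v_k+\tfrac74(N+1)^2\hat x\le4N^2(v_k+\hat x). \tag{20}$$

**Coordinate steps.** After the repairs, $\operatorname{tr}\Sigma\le2\sum_ja_j\le4N$. Thus $H\succeq I$ and $\operatorname{tr}H\le5N$. We include the standard rate argument [6], [17].

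Write $\bar M_j(u)=\sum_i\ell_i(u_i)+2a_ju^\top Hu$ with each $\ell_i$ convex, and let $u+w$ be the minimizer. Since $H_{ii}\ge1$, moving coordinate $i$ by $w_i/H_{ii}$ lowers $\bar M_j$ by at least
$$H_{ii}^{-1}\big[\ell_i(u_i)-\ell_i(u_i+w_i)-4a_j(Hu)_iw_i-2a_jw_i^2\big].$$
The brackets sum to $\bar M_j(u)+r_j+2a_jw^\top(H-I)w$. A coordinate step therefore multiplies the expected gap $\bar M_j(u)+r_j$ by at most $1-1/(5N)$. The initial gap is at most $r_j$. After $5N$ steps, $\mathbb EM_j(\delta)\le-r_j/2$. After $\lceil5N\log(5N)\rceil$ steps, the expected gap is at most $r_j/(5N)$.

**Progress of a column update.** Let $c=e_j^\top\Sigma\delta$, so that $c^2\le\Sigma_{jj}q\le2a_jq$. The rank-two determinant formula gives
$$\det Y^+/\det Y=(1+c)^2+\Sigma_{jj}q\ge1+2c+2c^2 .$$
The logarithm of the right side is at least $2c-c^2$. For $c\le0$ this follows from $e^{2c}\le1+2c+2c^2$, and for $c\ge0$ from $2\log(1+c)\ge2c-c^2$.

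The extra diagonal term in (8) adds exactly $2a_jq$ to the other terms of $G$. Hence
$$G(Y^+)-G(Y)\le2\big[\psi_j(y_j+\delta)-\psi_j(y_j)+g_j^\top\delta\big]+4a_jq+\sum_{i\ne j}\delta_i^2\le2M_j(\delta).$$
Averaging over $j$ and the coordinate steps, and using $\sum_ja_j\le2N$, we obtain
$$\mathbb E\,r(Y_i)\le2N\,\mathbb E\big[G(Y_i)-G(Y_{i+1})\big]. \tag{21}$$

**The dual point.** Fix $Y=Y_s$. Let $M_j^z$ be (6) with $\psi_j(y_j+\delta)$ replaced by $z_j^\top(y_j+\delta)$, and let $\tilde r_j=-\min M_j^z$.

Suppose that the final proximal gradient step moves $u$ to $u'$, and put $L=20Na_j$. Sufficient decrease gives $\frac L2\|u-u'\|^2\le\bar M_j(u)+r_j$. After elimination of $\delta_j$, the function $M_j^z$ is $4a_j$-strongly convex and agrees with $\bar M_j$ at $u'$. Its gradient there is $(LI-4a_jH)(u-u')$, of norm at most $L\|u-u'\|$. Therefore
$$\tilde r_j\le r_j+\frac{L^2\|u-u'\|^2}{8a_j}\le r_j+5N\big(\bar M_j(u)+r_j\big),\qquad\text{so}\quad\mathbb E\,\tilde r_j\le2r_j. \tag{22}$$

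Now take any $0\prec U\preceq2I$, and let $\Delta=U-Y$ have columns $\Delta_j$. Evaluate $M_j^z\ge-\tilde r_j$ at $\Delta_j/(16a_j)$ and multiply by $16a_j\ge1$. Since $z_j^\top y_j\le\psi_j(y_j)$,
$$z_j^\top(y_j+\Delta_j)-\psi_j(y_j)+g_j^\top\Delta_j\ge-16a_j\tilde r_j-\tfrac18\|\Delta_j\|_{(j)}^2 .$$
We sum over $j$, using the identities
$$\sum_j\|\Delta_j\|_{(j)}^2=\operatorname{tr}(\Delta\Sigma\Delta)+\|\Delta\|_{\rm off}^2,$$
$$g(U)=g(Y)+\langle\nabla g(Y),\Delta\rangle+D(U,Y)+\tfrac12\|\Delta\|_{\rm off}^2 .$$
This gives
$$G_Z(U)-G(Y)\ge-16\sum_ja_j\tilde r_j+D(U,Y)-\tfrac18\operatorname{tr}(\Delta\Sigma\Delta). \tag{23}$$

**Controlling large eigenvalues.** Let $\varphi(x)=x-1-\log x$, which satisfies $\varphi(x)\ge(x-1)^2/(2\max\{x,1\})$. Let $\mu_i$ and $\xi_l$ be the eigenvalues of $U$ and $Y$, and set $\omega(Y)=\sum_{\xi_l>1}\varphi(\xi_l)$. The squared inner products $o_{il}$ of the corresponding eigenvectors form a doubly stochastic array. Expanding in the two eigenbases, as in [23],
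$$\operatorname{tr}(\Delta\Sigma\Delta)=\sum_{i,l}o_{il}\frac{(\mu_i-\xi_l)^2}{\xi_l},\qquad D(U,Y)=\sum_{i,l}o_{il}\,\varphi(\mu_i/\xi_l).$$
Let $0<\mu\le2$. If $\xi\le4$, then $(\mu-\xi)^2/\xi\le2\max\{\mu,\xi\}\varphi(\mu/\xi)\le8\varphi(\mu/\xi)$. If $\xi>4$, then $(\mu-\xi)^2/\xi\le\xi\le4\varphi(\xi)$. Thus $\operatorname{tr}(\Delta\Sigma\Delta)\le8D(U,Y)+4\omega(Y)$, with no dependence on the smallest eigenvalue of $Y$. Now (23) gives
$$\min_{0\prec U\preceq2I}G_Z(U)\ge G(Y_s)-16\sum_ja_j\tilde r_j-\tfrac12\omega(Y_s). \tag{24}$$

The clipping in $V'$ recovers the last term. For any $Y\succ0$, let $Y^c=\Pi_{[1/(N+1),1]}Y$. Apply (D4) with $Z=Y$ and $X=(V^*)^{-1}$, followed by (D1) and (15), to get
$$D(Y^c,V^*)\le D(Y,V^*)-D(Y,Y^c)\le G(Y)-G_*-\omega(Y).$$
By convexity and (24),
$$D(V',V^*)+G_*-\min_{0\prec U\preceq2I}G_Z(U)\le\tfrac12\big[G(Y_n)-G(Y_s)\big]+16\sum_ja_j\tilde r_j. \tag{25}$$

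**Averaging over the index.** Let $\pi_i=\mathbb E[G(Y_i)-G(Y_n)]$. For fixed $s$, (21) and (22) bound the expectation of the right side of (25) by
$$-\tfrac12\pi_s+64N(\pi_s-\pi_{s+1})=\frac{128N-1}{2}\,(\pi_s-\zeta\pi_{s+1}).$$
The probability of $s$ is $\zeta^s/((128N-1)(\zeta^n-1))$. Since $\pi_n=0$, the average telescopes to
$$\frac{\pi_0}{2(\zeta^n-1)}\le\frac{\theta\,\pi_0}{32N^2},$$
where we used $\zeta^n\ge32N^2/\theta$. Finally, $\pi_0\le G(Y_0)-G_*$, so (20) bounds this average by $\frac\theta8(v_k+\hat x)$. ∎
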